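# Undecidability of global stability and equilibrium selection at vanishing noise in heterogeneous routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the users of a transportation network have different delay functions, the logit dynamics is globally stable at high noise but may bifurcate as the noise decreases. We show that no algorithm can decide whether global stability is ever lost. We fix one acyclic network with a single origin-destination pair, one finite set of populations, and delay functions that are each constant or the identity. From any Turing machine we compute rational throughputs for which the logit dynamics has, at every noise level, a unique fixed point, and this point is locally exponentially stable. If the machine does not halt, the fixed point is globally asymptotically stable at every noise level. If it halts, then at every small enough noise level an open set of trajectories oscillates forever, repeatedly moving a fixed distance away from the Wardrop equilibria. A variant shows that it is undecidable which equilibrium is selected from a given initial condition as the noise vanishes. The results concern all, or all sufficiently small, noise levels rather than a single prescribed one.

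## I. Introduction

Drivers use different routing apps, value time and money differently, and know different parts of the road network. Heterogeneous routing games [2] describe this by giving each population its own delay functions. Predictions and policies are then based on the Wardrop equilibria of the game. This is justified only if the flows approach an equilibrium as users revise their routes.

For homogeneous users, a convex potential provides that justification [3]. Heterogeneous games generally have no potential, and they may have several equilibria [4]. Cianfanelli, Como and Toso [1] single out two questions for a planner: do the flows converge, and to which equilibrium? For the logit dynamics, they prove global stability at high noise and local stability of strict equilibria at low noise. They also observe a bifurcation between the two regimes. Global stability at *every* noise level is known for series compositions of parallel networks [5] and for monotone separable games [6]. Further sufficient conditions, based on potentials and passivity, are reviewed in [6].

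The natural goal of this line of work is a criterion that takes a game and says whether it stays globally stable as the noise vanishes. We prove that no such effective criterion exists. Our contribution has three parts.

1. Global stability at every noise level is undecidable. So are global stability at all small noise levels and convergence to the Wardrop equilibria in the vanishing noise limit. This holds on one fixed acyclic network with one origin-destination pair and fixed non-decreasing affine delays. Only the throughputs vary.
2. No system of finite, mechanically checkable certificates covers all the stable games. Moreover, when global stability is lost, the noise level at which this first happens has no computable lower bound.
3. It is undecidable which equilibrium is selected from a given initial condition as the noise vanishes, even when the trajectory is known to converge to a stable fixed point at all small noise levels.

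The proof uses the noise as a bound on computing time. We build an oscillator that resets and reruns a computation in every period, for a time proportional to its amplitude. The oscillator gains energy only if the computation reports halting. Noise corrupts long computations, but it also damps the oscillator, and we arrange that damping prevails whenever the computation is unreliable.

Section II presents the model and the networks that we use. Section III states the results and compares them with earlier work. Section IV lists open questions. The proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the maximum norm, $\operatorname{dist}$ for the associated distance, and $|\cdot|_1$, $|\cdot|_2$ for the $l_1$ and Euclidean norms. For a vector $x$, the vector $\hat x$ has entries $\tanh x_i$. For $x,y\in\mathbb R^2$, we set $x^\perp=(-x_2,x_1)$ and $x\times y=x_1y_2-x_2y_1$. Differential inequalities for norms hold almost everywhere. Turing machines start on the empty tape.

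## II. Model

### A. Heterogeneous routing games

We use the model of [1], with a common origin $\mathrm o$ and destination $\mathrm d$. The network is a directed multigraph, and $\mathcal R$ is its set of routes from $\mathrm o$ to $\mathrm d$. Each population $p$ in a finite set $\mathcal P$ has a throughput $v_p$ and, on each link $e$, a non-negative, non-decreasing, $\mathcal C^1$ delay function $\tau_e^p$.

The set $\mathcal Z$ of route flows consists of the vectors $z\ge0$ with $\sum_r z_r^p=v_p$ for all $p$. Link flows and route costs are
$$f_e=\sum_p\sum_{r\ni e}z_r^p,\qquad c_r^p(z)=\sum_{e\in r}\tau_e^p(f_e).$$

**Definition 1.** A route flow $z$ is a *Wardrop equilibrium* if $z_r^p>0$ implies $c_r^p(z)=\min_q c_q^p(z)$. The set of Wardrop equilibria is denoted by $\mathcal Z^*$.

### B. Logit dynamics

For a noise level $\eta>0$, the system logit$(\eta)$ is
$$\dot z_r^p=v_p\frac{\exp(-c_r^p(z)/\eta)}{\sum_{q\in\mathcal R}\exp(-c_q^p(z)/\eta)}-z_r^p. \tag{1}$$
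By [1, Theorem 1], it has a fixed point for every $\eta$, and every accumulation point of fixed points as $\eta\to0$ is a Wardrop equilibrium.

We define the *critical noise* $\eta^*$ as the supremum of the noise levels at which (1) has no globally asymptotically stable fixed point, with $\eta^*=0$ if there are none. It is finite by [1, Theorem 2].

All our games have the following form.

**Example 1.** Take an ordered list of links with pairwise distinct end nodes, called *monitored* links. Add the nodes $\mathrm o$ and $\mathrm d$ and a link from $\mathrm o$ to $\mathrm d$. For each monitored link, add a link from $\mathrm o$ to its tail, a link from its head to $\mathrm d$, and a link from its head to the tail of each later monitored link. This network is acyclic, and its routes correspond one-to-one to the subsets of monitored links.

A population is specified by pairwise disjoint sets of monitored links, with one *sensed* link in each set. The corresponding routes are its *preferred* routes. Its delay is $f_e$ on the sensed links, $0$ on the other links of its preferred routes, and a large constant $M$ on all remaining links.

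The preferred routes share no nodes except $\mathrm o$ and $\mathrm d$. Hence each of them costs the flow on its sensed link, and every other route costs at least $M$. In particular, a population can load a link without reacting to the congestion there.

## III. Main results

Given a probability vector $\xi$ on $\mathcal R$, let $z^0$ be the route flow in which each population $p$ is distributed as $v_p\xi$.

**Theorem 1.** *There exist a network, populations and delay functions as in Example 1, a probability vector $\xi$, a constant $c>0$, and an algorithm that maps each Turing machine $\mathsf T$ to a vector $v$ of positive rational throughputs, with the following properties.*

*(i) For every $\eta>0$, logit$(\eta)$ has exactly one fixed point, and it is locally exponentially stable.*

*(ii) If $\mathsf T$ does not halt, this fixed point is globally asymptotically stable for every $\eta>0$.*

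*(iii) If $\mathsf T$ halts, then for every sufficiently small $\eta$ there is a neighborhood of $z^0$ in $\mathcal Z$ from which no trajectory converges, and every such trajectory satisfies*
$$\limsup_{t\to\infty}\operatorname{dist}(z(t),\mathcal Z^*)\ge c .$$

*Proof.* See Appendix I.

**Corollary 1.** *Fix the network, populations and delays of Theorem 1, and take a rational throughput vector $v$ as input.*

*(i) For each of the following properties, the set of inputs having it is not recursively enumerable, and hence is undecidable:*

- *logit$(\eta)$ has a globally asymptotically stable fixed point for every $\eta>0$;*
- *it has one for every sufficiently small $\eta$;*
- *every trajectory converges, for every $\eta>0$;*
- *$\lim_{\eta\to0}\limsup_{t\to\infty}\operatorname{dist}(z(t),\mathcal Z^*)=0$ for every initial condition.*

*(ii) No computable function $\ell$ with positive rational values satisfies $\ell(v)<\eta^*(v)$ whenever $\eta^*(v)>0$.*

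*Proof.* See Appendix I-E.

Part (i) limits every method of proving stability. Any sound family of finite, mechanically checkable certificates, such as Lyapunov functions, contraction metrics or storage functions, can be enumerated. It must therefore miss some game that is globally stable at every noise level.

Our second result concerns selection when convergence is guaranteed.

**Theorem 2.** *The fixed data in Theorem 1 can be chosen so that there are also a link $e$, two distinct numbers $\gamma_+$ and $\gamma_-$, and a second algorithm $\mathsf T\mapsto v$, with the following property. For every $\mathsf T$ and every sufficiently small $\eta$, the trajectory from $z^0$ converges to a locally exponentially stable fixed point $z_\eta$, and*
$$\lim_{\eta\to0}f_e(z_\eta)=\begin{cases}\gamma_+&\text{if }\mathsf T\text{ halts},\\ \gamma_-&\text{otherwise}.\end{cases}$$

*Proof.* See Appendix II.

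In both theorems, how small $\eta$ must be depends on $\mathsf T$.

**Remark 1.** Global stability is undecidable for saturated linear systems in discrete time [7]. Polynomial differential equations can simulate Turing machines [8], and Richardson's theorem [10] gives undecidable problems for systems defined by general elementary expressions [11]. The closest result in game theory is due to Andrade, Frongillo and Piliouras [9]: reachability from a given initial condition is undecidable for the replicator dynamics in matrix games.

These results do not give Theorem 1. Part (ii) must control every initial condition at every noise level, including levels at which the simulation fails. The vector field must also come from separable, non-decreasing affine delays. To our knowledge, undecidability was not previously known for the stability of the logit dynamics.

**Remark 2.** Several ingredients are borrowed. Lemma 1 combines the negative solution of Hilbert's tenth problem [12] with Richardson's method [10]. Alternating phases of a computation by a continuous clock is a device used by Branicky [13]. The view of noise as a bound on computational resources appears in [14]. Step 1 of Proposition 1 is a variant of the monomial embedding of [15], which also underlies [9]. The new ingredients are the oscillator that ties reliability to damping, and the embedding into routing games that attracts every initial condition.

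## IV. Conclusions and future research

For heterogeneous routing games with non-decreasing affine delays, neither convergence nor selection under the logit dynamics can be decided in the vanishing noise limit. A complete effective theory of global stability must therefore restrict the topology, the populations or the delays further.

Our network is very large, most of its delays are constant, and the throughputs are finely tuned. We do not know whether the results hold for series-parallel networks, for few populations, or for strictly increasing delays. We also leave open whether global stability at one prescribed noise level is decidable.

## References

[1] L. Cianfanelli, G. Como and T. Toso, "Stability and bifurcations in transportation networks with heterogeneous users," arXiv:2209.06539, 2022.

[2] S. C. Dafermos, "The traffic assignment problem for multiclass-user transportation networks," *Transportation Science*, vol. 6, 1972.

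[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Mathematics of Operations Research*, vol. 30, 2005.

[5] L. Cianfanelli and G. Como, "On stability of users equilibria in heterogeneous routing games," arXiv:1912.02007, 2019.

[6] L. Cianfanelli and G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507, 2023.

[7] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, vol. 62, 2001.

[8] D. S. Graça, M. L. Campagnolo and J. Buescu, "Computability with polynomial differential equations," *Advances in Applied Mathematics*, vol. 40, 2008.

[9] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," *ACM Conference on Economics and Computation*, 2023.

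[10] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *Journal of Symbolic Logic*, vol. 33, 1968.

[11] N. C. A. da Costa and F. A. Doria, "Undecidability and incompleteness in classical mechanics," *International Journal of Theoretical Physics*, vol. 30, 1991.

[12] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoretical Computer Science*, vol. 138, 1995.

[14] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *IEEE Symposium on Logic in Computer Science*, 2001.

[15] L. Brenig and A. Goriely, "Universal canonical forms for time-continuous dynamical systems," *Physical Review A*, vol. 40, 1989.

## Appendix I. Proof of Theorem 1

We first encode halting in one trajectory of a differential equation. We then place that equation inside an oscillator, and finally realize the oscillator by a routing game. Throughout, $\mu=10^{-3}$ and $\rho=10^{-5}$.

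### A. Encoding the machine

**Lemma 1.** *There are an integer $n$ and an algorithm that maps each $\mathsf T$ to a polynomial map $P:\mathbb R^n\to\mathbb R^n$ as follows. The coefficients of $P$ are rationals in $[-1,1]$, its degree is bounded independently of $\mathsf T$, and $m\mapsto P(\hat m)$ is bounded by $\mu$ and $\mu$-Lipschitz. For the solution of*
$$\phi'=P(\hat\phi),\qquad\phi(0)=0,$$
*the entry $\phi_1$ is non-decreasing. It tends to $+\infty$ if $\mathsf T$ halts, and never exceeds $1/400$ otherwise.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $Q$ such that the $i$-th Turing machine halts if and only if $Q(i,x_1,\dots,x_l)=0$ has a solution in integers. Let $\kappa\ge1$ be the degree of $Q$, let $i$ be the index of $\mathsf T$, and set
$$Q_0(x_0,\dots,x_l)=x_0^\kappa\, Q(i,x_1/x_0,\dots,x_l/x_0).$$
Compute an integer $C\ge2$ such that, for all $x$, the quantity $B(x)=C(1+|x|_2^2)^\kappa$ bounds $|\nabla Q_0|_2$ on the Euclidean unit ball around $x$. Define
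$$\Theta(x)=Q_0(x)^2+(x_0-3)^2+B(x)^2\sum_{j=0}^l\sin^2x_j .$$

If $\mathsf T$ halts, then $\Theta$ takes the value $(\pi-3)^2<1/4$. Conversely, suppose $\Theta(x)<1$, and let $\pi k$ be a point of $\pi\mathbb Z^{l+1}$ nearest to $x$. Then $|x-\pi k|_2<\pi/(2B(x))<1$. Since $|x_0-3|<1$, we get $k_0=1$. Moreover,
$$\pi^\kappa|Q(i,k_1,\dots,k_l)|=|Q_0(\pi k)|<1+\pi/2<\pi,$$
so $Q(i,k_1,\dots,k_l)=0$. Thus $\Theta\ge1$ everywhere if $\mathsf T$ does not halt.

Let $p_0,\dots,p_l$ be distinct primes, and put
$$\alpha_j=\frac{\sin(\sqrt{p_j}\,t)}{\sqrt{p_j}},\qquad \beta_j=\cos(\sqrt{p_j}\,t),\qquad x_j(t)=\frac{\alpha_j}{\beta_j^2+e^{-t}},$$
$$I(t)=\frac1{800}\int_0^t\exp\!\big(s\,(\tfrac12-\Theta(x(s)))\big)\,ds .$$
If $\mathsf T$ does not halt, then $I\le1/400$.

Suppose that $\mathsf T$ halts. The function $\sin\vartheta/\cos^2\vartheta$ maps $(-\pi/2,\pi/2)$ onto $\mathbb R$. Hence there is a box of angles, with non-empty interior, such that $\Theta(x(t))<1/2$ whenever $t$ is large and $(\sqrt{p_j}\,t)_j$ lies in the box modulo $2\pi$. The numbers $\sqrt{p_j}$ are rationally independent, so these times have infinite measure by the Kronecker–Weyl theorem. Therefore $I(t)\to\infty$.

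The functions
$$I,\quad t,\quad e^{-t},\quad\alpha_j,\quad\beta_j,\quad(\beta_j^2+e^{-t})^{-1},\quad\sin x_j,\quad\cos x_j,\quad I'$$
are rational at $t=0$, and the derivative of each is a polynomial in them with rational coefficients. Subtracting the initial values gives a polynomial system $w'=G(w)$, $w(0)=0$, whose solution exists for all $t\ge0$ and has $w_1=I$. Its dimension $n$ and a bound $\kappa'$ on its degree do not depend on $\mathsf T$.

Substitute $w_j=\frac12\sinh 2m_j=\hat m_j/(1-\hat m_j^2)$. The system becomes
$$m_j'=\frac{1-\hat m_j^2}{1+\hat m_j^2}\,G_j(w).$$
Multiplying this field by $\prod_j(1+\hat m_j^2)(1-\hat m_j^2)^{\kappa'}$ makes it polynomial in $\hat m$. A further small, computable rational factor gives the required bounds. The total factor is positive and bounded, so it only reparametrizes the forward orbit. Finally, $\frac12\operatorname{arsinh}(2I)$ is increasing in $I$, is at most $I$, and tends to infinity with $I$. ∎

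### B. The oscillator

For $x\in\mathbb R^2$, let $H(x)=\log\cosh x_1+\log\cosh x_2$. Then $\nabla H(x)=\hat x$, and
$$|x|_1-2\le H(x)\le x\cdot\hat x\le|x|_1,\qquad |x\times\hat x|\le x\cdot\hat x=x\times\hat x^\perp. \tag{2}$$

The state is $y=(a,m,b)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^2$. Here $a$ is a clock, $m$ runs the computation, and $b$ is an output. We abbreviate $H(a)$ to $H$ and define
$$E=(1-\hat a_1^2)(1-\hat a_2^2)=e^{-2H},$$
$$\Gamma_+=\tfrac14(1-E)(1+\hat a_1)(1+\hat a_2),\qquad \Gamma_-=\tfrac14(1-\hat a_1)(1-\hat a_2),$$
$$g=\tfrac14E\big(\theta(\sigma\hat m_1^2-\mu)-E\big).$$
The factor $\sigma$ is a polynomial in $\hat b$ with values in $[0,2]$. The constant $\theta$ equals $e^{-2h_0}/2$, where $h_0\ge4$ is an absolute constant, large enough for Lemma 2 and such that $\theta$ is rational. Note that
$$|g|\le E/2,\qquad g\le0\ \text{ if }H\le h_0,\qquad \Gamma_\pm\le\tfrac14e^{\pm(a_1+a_2)-H}. \tag{3}$$

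Consider the polynomial map $F(\hat y)=(F_a,F_m,F_b)$ with
$$F_a=\hat a^\perp+g\hat a,\qquad F_m=\Gamma_+P(\hat m)-\Gamma_-\hat m. \tag{4}$$
For Theorem 1 we take
$$\sigma=1,\qquad F_b=(1-E)\big(\hat b^\perp+\tfrac12\hat b\big). \tag{5}$$
Lemmas 2–4 do not use (5).

Let $\eta>0$ and
$$0<\varepsilon\le10^{-4}\min\{1,\eta^4\}. \tag{6}$$
In particular $\varepsilon\le\min\{\eta,\mu\}$. An *$\varepsilon$-solution* is a $\mathcal C^1$ curve on $[0,\infty)$ with
$$\|y'-F(\hat y)+\eta y\|\le\varepsilon .$$
It is *standard* if $\|y(0)-x^0/\eta\|\le1$, where $x^0$ has components $a=(\rho,0)$, $m=0$ and $b=(0,-\rho)$.

Along an $\varepsilon$-solution, $H'$ differs from $g|\hat a|_2^2-\eta\,a\cdot\hat a$ by at most $2\varepsilon$. Hence (2) and (3) give
$$H'\le g|\hat a|_2^2-\eta H+2\varepsilon,\qquad \big|H'-g|\hat a|_2^2\big|\le\eta(H+4), \tag{7}$$
$$a\times a'\ge H/2-\varepsilon(H+2). \tag{8}$$
It follows that $\{H\le h_0\}$ is forward invariant, and that
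$$H'\le-\eta\quad\text{whenever }H\ge h_0\text{ and }E\le\eta. \tag{9}$$

A *turn* is the time interval between consecutive visits of $a$ to the half-line $\{a_1+a_2=0,\ a_2>0\}$. Its *level* is the value of $H$ at its start. Its *first half* is the part with $a_1+a_2\le0$, and its *second half* is the rest. Put $S=\sinh\|m\|$ and $K=Se^{-H/20}$. A turn is *prepared* if $K\le1$ at its start.

**Lemma 2.** *Consider an $\varepsilon$-solution, and suppose that $h=H(t_0)$ lies in $[h_0,10^{-4}/\eta]$.*

*(i) On $[t_0,t_0+11h]$ we have $|H-h|\le h/100$, and $a$ rotates counterclockwise. Each stay in a quadrant lasts at most $2.1h$, and each complete crossing lasts at least $0.9h$. In particular, a turn starts in $(t_0,t_0+11h]$.*

*(ii) If $[t_0,t_2]$ is a turn, then $K(t_2)\le(K(t_0)+1)/4$.*

*(iii) Suppose also that this turn is prepared and $\eta\le e^{-3h/2}$. Then $|H-h|\le1/4$ throughout it, and $|m_1|$ grows by at most $1/200$ in its first half. On its second half $[t_1,t_2]$,*
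$$\Big\|m(t)-\phi\Big(\int_{t_1}^t\Gamma_+\Big)\Big\|\le\frac1{200}.$$

*Proof.* All estimates below hold once $h$ exceeds an absolute constant, which determines $h_0$. The only property of $g$ that they use is $|g|\le E/2$.

(i) As long as $|H-h|\le h/100$, inequality (7) gives
$$|H'|\le e^{-1.98h}+2\eta h\le3\cdot10^{-4}. \tag{10}$$
So the bound on $|H-h|$ persists for time $11h$. On this interval,
$$0.99h\le|a|_1\le1.02h,\qquad0.99\le|\hat a|_1\le2,\qquad\|a'-\hat a^\perp\|\le\mu,$$
and the rotation is counterclockwise by (8). In the first quadrant, $a_2-a_1$ increases at a rate between $0.98$ and $2.01$. A complete crossing takes it from $-|a|_1$ to $|a|_1$. This gives the time bounds, and the other quadrants are symmetric. The next visit to the half-line needs at most five stays in quadrants.

(ii) Since $\cosh\|m\|\le S+1$, equation (4) gives
$$S'\le(\mu\Gamma_++\varepsilon)(S+1)-\Gamma_-S. \tag{11}$$
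Hence, for $t\le t_0+11h$,
$$S(t)\le e^{22\mu h}\Big(S(t_0)\,e^{-\int_{t_0}^t\Gamma_-}+1\Big). \tag{12}$$
The first half of the turn crosses the third quadrant, where $\Gamma_-\ge1/4$. So $\int\Gamma_-\ge h/5$ over that half. As $H(t_2)\ge0.99h$, we obtain
$$K(t_2)\le e^{-h/40}(K(t_0)+1)\le(K(t_0)+1)/4.$$

(iii) The first inequality in (10) now gives $|H-h|\le1/4$. In the first half, $\mu\Gamma_++\varepsilon\le e^{-h}$ by (3). Thus $|m_1|$ grows by at most $11he^{-h}\le1/200$, and (11) yields
$$\|m(t_1)\|\le S(t_1)\le2\big(e^{h/20-h/5}+11he^{-h}\big)\le e^{-h/10}.$$
In the second half, $\Gamma_-\le e^{-h}$ and $\|m\|\le1+22\mu h\le h$. Therefore
$$\|m'-\Gamma_+P(\hat m)\|\le e^{-h}+\eta h+\varepsilon\le3e^{-h}.$$
By Gronwall's inequality, the distance in the statement is at most
$$e^{11\mu h}\big(e^{-h/10}+33he^{-h}\big)\le1/200.\qquad∎$$

We record two consequences.

**(A)** Suppose that two consecutive turns satisfy the hypotheses of Lemma 2(iii), and that $\phi_1\le1/200$ at the arguments occurring there. Then $|m_1|\le3/200$ throughout the later turn. So $\sigma\hat m_1^2<\mu$ and $g\le0$ on that turn.

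**(B)** Let $\eta$ be small. By (9), a standard solution never exceeds the level $10^{-4}/\eta$. By (12), its first turn is prepared. By Lemma 2(ii), all later turns are prepared as long as $H\ge h_0$.

**Lemma 3.** *An $\varepsilon$-solution satisfies $\limsup H\le2\varepsilon/\eta$ and $\limsup\|(a,m)\|\le\varepsilon^{1/4}$ in each of the following cases:*

1. *$g\le0$ at all large times;*
2. *the solution is constant;*
3. *$\phi_1(t)\le1/200$ whenever $0\le t\le6\log(1/\eta)$.*

*Proof.* In case 1, the bound on $H$ follows from (7). For small $H$ we have $\|a\|^2\le4H$. Also $\Gamma_+\le1-E\le2H$, so
$$\|m\|'\le2H+\varepsilon-\eta\|m\|.$$
Together with (6), these give the second bound.

In the other cases it suffices to show that the solution reaches $\{H\le h_0\}$, since this set is forward invariant and $g\le0$ on it. In case 2, inequality (8) gives $H<1$.

In case 3, suppose that $H>h_0$ forever. By (9), from some time on $E\ge\eta$, that is, $H\le\frac12\log(1/\eta)$. Lemma 2 then applies at all later times, and all late turns are prepared by its part (ii). On each of them, $\int\Gamma_+\le11h\le6\log(1/\eta)$. By (A), $g\le0$ at all large times. Case 1 now contradicts $H>h_0$. ∎

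**Lemma 4.** *Suppose that $\mathsf T$ halts. For every sufficiently large $h_1$ and then every sufficiently small $\eta$, each standard $\varepsilon$-solution along which $\sigma\ge1$ satisfies $H\ge h_1/2$ at all times.*

*Proof.* Choose $t_*$ with $\phi_1(t_*)\ge1$. Take $h_1\ge\max\{2h_0,13t_*\}$ such that $88e^{-2h_1}\le\theta/200$. Consider a prepared turn of level $h\in[h_1,2h_1]$, with $\eta\le e^{-3h_1}$.

In the first quadrant $\Gamma_+\ge1/5$. By Lemma 2, we have $m_1\ge0.99$, and so $\hat m_1^2\ge1/2$, for a time at least $0.9h-5t_*\ge h/2$. Throughout the turn, both $Ee^{2h}$ and $|\hat a|_2^2$ lie in $[1/2,2]$. Integrating over the turn,
$$4\int g|\hat a|_2^2\ \ge\ he^{-2h}\Big(\frac\theta{16}-44\mu\theta-88e^{-2h}\Big)\ \ge\ \frac{\theta he^{-2h}}{100}.$$
By (7), the remaining part of $H'$ contributes at most $22\eta h^2$ in absolute value. So, for small $\eta$, every such turn ends at a higher level than it starts.

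A turn of level in $[2h_1,10^{-4}/\eta]$ ends at a level above $h_1$, by Lemma 2(i). For small $\eta$, the first turn has its level in this range. By induction and (B), every turn has level at least $h_1$. Lemma 2(i) then gives $H\ge h_1/2$ at all times. ∎

### C. The routing game

**Proposition 1.** *Let $\mathcal F$ be a family of polynomial maps of $\mathbb R^{n+4}$ with rational coefficients, whose degrees and coefficients are uniformly bounded. There exist a network, populations and delays as in Example 1, a probability vector $\xi$, an affine map $\mathcal X$ from link flows to $\mathbb R^{n+4}$, a constant $\bar\eta$, and a computable map from $F\in\mathcal F$ to positive rational throughputs with constant sum $V$, such that the following hold.*

*(i) For $\eta>\bar\eta$, logit$(\eta)$ has a globally exponentially stable fixed point.*

*(ii) For each $\eta\le\bar\eta$ there is an $\varepsilon$ satisfying (6) such that, along every trajectory,*
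$$y(t)=\mathcal X(f(\eta t))/\eta$$
*is an $\varepsilon$-solution from some time on. For initial conditions in a neighborhood of $z^0$, it is a standard $\varepsilon$-solution from time zero.*

*(iii) Let $\eta\le\bar\eta$, and suppose that all eigenvalues of the Jacobian of $y\mapsto F(\hat y)$ at a point $y^*$ have real part at most $\eta/2$. Then all trajectories with $\limsup\|y-y^*\|\le\varepsilon^{1/4}$ converge to the same fixed point, and it is locally exponentially stable.*

*Proof.* Constants denoted by $C$, or implicit in $O(\cdot)$, depend on $\mathcal F$ but not on $F$, $\eta$ or $M$. We choose $M$ last.

*Step 1: polynomials as logit averages.* Let $D\ge1$ bound the degrees. Put $\Sigma=\{-1,1\}^{(n+4)\times D}$ and $N=|\Sigma|$. For $s\in\Sigma$ and $X\in\mathbb R^\Sigma$, define
$$(Ly)_s=-\sum_{i,l}s_{il}\,y_i,\qquad\Pi_s(X)=\frac{e^{-X_s}}{\sum_{u\in\Sigma}e^{-X_u}}.$$
The matrix $L$ is injective. Fix a left inverse $L^+$.

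Under the distribution $\Pi(Ly)$, the signs $s_{il}$ are independent with means $\hat y_i$. So the monomial $\prod_i\hat y_i^{d_i}$ is the expectation of $\prod_i\prod_{l\le d_i}s_{il}$. Hence
$$F(\hat y)=U\,\Pi(Ly)$$
for a rational matrix $U$, computable from $F$ and bounded over $\mathcal F$. Put $W=LU$.

*Step 2: populations.* Let $J=3N+1$. The monitored links are the pairs $(s,j)$ with $s\in\Sigma$ and $1\le j\le J$. Fix an integer $V$ and put $f^*=2V/J$. We take $V$ so large that $J|W_{su}|\le V/2$ over $\mathcal F$, and $0<f^*+(Lx^0)_s<V$ for all $s$. Define
$$q_{su}=\frac{2-\mathbb 1_{\{s=u\}}+JW_{su}/V}{J-1}\quad(u\in\Sigma),\qquad q_{s*}=1-\sum_{u\in\Sigma}q_{su}.$$
All these numbers are positive.

There is one population for each pair of maps
$$k:\Sigma\to\{1,\dots,J\},\qquad\omega:\Sigma\times\{1,\dots,J\}\to\Sigma\cup\{*\}.$$
It has one preferred route $r_u$ for each $u\in\Sigma$. The sensed link of $r_u$ is $(u,k(u))$. Its other monitored links are the pairs $(s,j)$ with $j\ne k(s)$ and $\omega(s,j)=u$. These sets of links are pairwise disjoint, as Example 1 requires.

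The throughput of this population is
$$VJ^{-N}\prod_{s,j}q_{s,\omega(s,j)}.$$
In other words, for a randomly drawn user all values of $k$ and $\omega$ are independent, $k(s)$ is uniform, and $\omega(s,j)$ has law $q_{s\cdot}$. Only the throughputs depend on $F$.

Let $\xi$ include the links $(s,j)$ independently, with probabilities $(f^*+(Lx^0)_s)/V$.

*Step 3: the monitored flows.* Costs depend only on the monitored flows, so these obey a closed equation $\dot f=T(f)-f$. By (1), their convergence or exponential stability implies that of $z$.

For one population, the derivative of the probability of using a link with respect to a sensed flow is $-1/\eta$ times a covariance of two indicators. Thus $T$ is $VN/\eta$-Lipschitz, whatever $M$ is. This proves (i) with $\bar\eta=VN$. From now on, $\eta\le\bar\eta$.

Put $Y_{sj}(t)=(f_{(s,j)}(\eta t)-f^*)/\eta$, and write
$$Y^k=(Y_{u,k(u)})_{u\in\Sigma},\qquad \psi_s=\sum_{u\in\Sigma}q_{su}\Pi_u .$$
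Conditionally on choosing a preferred route, population $(k,\omega)$ chooses $r_u$ with probability $\Pi_u(Y^k)$. Therefore
$$Y'=\Phi(Y)-\eta Y+\Delta(Y), \tag{13}$$
where, with expectations taken over $k$,
$$\Phi_{sj}(Y)=V\,\mathbb E[\psi_s(Y^k)]+\frac VJ\,\mathbb E\big[(\Pi_s-\psi_s)(Y^k)\,\big|\,k(s)=j\big]-f^*, \tag{14}$$
and $\Delta$ accounts for the routes that are not preferred.

Those routes have total probability at most $|\mathcal R|e^{-(M-V)/\eta}$. The logarithm of each logit weight is affine in $Y$, with coefficients $0$ or $-1$. So, on the convex set of feasible $Y$, both $\Delta$ and its Jacobian are bounded by
$$\delta=Ce^{-(M-V)/\eta}.$$
The first and second derivatives of $\Phi$ are bounded by $C$.

Call $Y$ *diagonal* if $Y_{sj}=X_s$ for all $s,j$ and some $X$. For such $Y$, the definition of $q$ gives
$$\Phi_{sj}(Y)=\frac VJ\big(\Pi_s+(J-1)\psi_s\big)(X)-f^*=(LU\,\Pi(X))_s. \tag{15}$$

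*Step 4: attraction.* In $\Pi_s-\psi_s$, the coefficient of $\Pi_s$ is positive and all other coefficients are negative. Raising $X_s$ lowers $\Pi_s$ and raises every other $\Pi_u$. So $\Pi_s-\psi_s$ is decreasing in $X_s$.

The values $k(u)$, $u\neq s$, are independent of $k(s)$. By (14), $\Phi_{sj}-\Phi_{s1}$ therefore has the sign opposite to that of $Y_{sj}-Y_{s1}$. Hence $\chi=\max_{s,j}|Y_{sj}-Y_{s1}|$ satisfies
$$\chi'\le-\eta\chi+2\delta .$$

Let $X=(Y_{s1})_s$, $y=L^+X$ and $\zeta=X-Ly$. This defines the map $\mathcal X$. By (13) and (15),
$$\zeta'=-\eta\zeta+O(\chi+\delta),\qquad y'=F(\hat y)-\eta y+O(\|\zeta\|+\chi+\delta).$$
Thus, at all large times, $\chi\le3\delta/\eta$ and $\|\zeta\|\le C\delta/\eta^2$. Take $\varepsilon=C\delta/\eta^2$, with $C$ large enough. Then $\delta\le\varepsilon$, the curve $y$ is eventually an $\varepsilon$-solution, and eventually
$$|Y_{sj}-(Ly)_s|\le\varepsilon\quad\text{for all }s,j. \tag{16}$$
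At $z^0$ we have $\chi=0$, $\zeta=0$ and $y=x^0/\eta$. So, near $z^0$, the same bounds hold from time zero. This gives (ii), once (6) is checked below.

*Step 5: local convergence.* Let $Y^*_{sj}=(Ly^*)_s$, and let $A$ be the Jacobian of $\Phi$ at $Y^*$. Let $\mathcal V_2$ be the diagonal subspace, and let $\mathcal V_1\subseteq\mathcal V_2$ consist of the vectors with $X$ in the range of $L$. Then:

- By (15), $A$ maps $\mathcal V_2$ into $\mathcal V_1$.
- On $\mathcal V_1$, it is conjugate to the Jacobian of $F(\hat y)$ at $y^*$.
- By (14) and Step 4, on the quotient by $\mathcal V_2$ it multiplies each difference $Y_{sj}-Y_{s1}$ by a non-positive number.

So all eigenvalues of $A$ have real part at most $\eta/2$. Since $\|A\|\le C$, its Schur form gives, with $\nu=NJ$,
$$\|e^{t(A-\eta I)}\|\le C(1+t)^\nu e^{-\eta t/2}\le C\eta^{-\nu}e^{-\eta t/4}.$$

By (16), a trajectory as in (iii) eventually stays within $C\varepsilon^{1/4}$ of $Y^*$. At feasible points of that ball, the Jacobian of (13) is $A-\eta I+O(\varepsilon^{1/4})$. By variation of constants and Gronwall's inequality, every linear system with such coefficients decays exponentially, provided that
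$$C\eta^{-\nu}\varepsilon^{1/4}\le\eta/8. \tag{17}$$
Applied to $Y'$, this shows that the trajectory converges to a fixed point. Applied to the difference of two trajectories, it shows that their limits coincide. Applied to the linearization at the limit, it gives exponential stability.

Finally, for every fixed $l\ge0$,
$$\sup_{0<\eta\le\bar\eta}\eta^{-l}e^{-(M-V)/(4\eta)}\longrightarrow0\quad\text{as }M\to\infty.$$
So a single integer $M>V$ ensures (6) and (17) for all $\eta\le\bar\eta$ and all $F\in\mathcal F$. ∎

### D. Conclusion of the proof

Apply Proposition 1 to the family of all maps (4)–(5), together with the maps of Appendix II, as $\mathsf T$ varies. Lemma 1 bounds their degrees and coefficients. The network, the delays and $\xi$ are now fixed.

*Parts (i) and (ii).* By Proposition 1(i), we may assume $\eta\le\bar\eta$. Consider a constant trajectory or, if $\mathsf T$ does not halt, any trajectory. Lemma 3 applies, and (5) gives
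$$\|b\|'\le3H+\varepsilon-\eta\|b\|.$$
With (6), this yields $\limsup\|y\|\le\varepsilon^{1/4}$.

At $y^*=0$, the Jacobian of $F(\hat y)$ has eigenvalues $g(0)\pm\mathrm i$, $-1/4$ and $0$, where $g(0)<0$. By Proposition 1(iii), all these trajectories have the same exponentially stable limit. Since a fixed point exists, (i) and (ii) follow.

*Part (iii).* Suppose that $\mathsf T$ halts, that $\eta$ is small, and that the initial condition is near $z^0$. By Lemma 4, $E\le1/2$ at all times. Put $\tilde H=H(b)$. Initially $\tilde H>\rho/(2\eta)$. At the level $\tilde H=\rho/(2\eta)$,
$$\tilde H'\ge\tfrac14|\hat b|_2^2-\eta(\tilde H+4)\ge\tfrac18-\tfrac\rho2-4\eta>0.$$
Hence $\tilde H\ge\rho/(2\eta)$ forever. From (5) we also get $\|b\|\le2/\eta$ and $\|b'\|\le4$. By (2), the angular velocity of $b$ satisfies
$$\frac{b\times b'}{|b|_2^2}\ge\frac{\tilde H/4-\varepsilon(\tilde H+2)}{(\tilde H+2)^2}\ge\frac1{6\tilde H}\ge\frac\eta{24}.$$

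Return to the original time, and let $x=\eta b_1$. This is a fixed affine function of the link flows, and $|\dot x|\le4$. In every time interval of length $48\pi$, the vector $b$ completes a rotation, so $x$ takes a value at least $\rho/2$ and a value at most $-\rho/2$. Thus the trajectory does not converge.

It remains to bound the distance from $\mathcal Z^*$. Let $i$ be the index of the coordinate $b_1$ in $y$. Call a preferred route $r_s$ *positive* if $s_{i1}=1$, and pair it with the route of the same population obtained by flipping this sign. By (16), its cost minus that of its partner is within $2\eta$ of $-2x$. Let $Z_+$ be the total flow on positive routes.

Each time $x\ge\rho/2$, the inequality $x\ge\rho/4$ persists for a time $\rho/16$. During that time, positive routes are cheaper than their partners, so they receive logit probability at least $1/3$. At the end of that time,
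$$Z_+\ge\tfrac V3\big(1-e^{-\rho/16}\big).$$
Within a further time $48\pi$ we have $x\le-\rho/2$, and each positive route then costs at least $\rho/2$ more than its partner. Since $\dot Z_+\ge-Z_+$ always, at that moment
$$\sum_{p,r}z_r^p\Big(c_r^p(z)-\min_qc_q^p(z)\Big)\ge\frac{\rho V}6\,e^{-48\pi}\big(1-e^{-\rho/16}\big).$$
The left side vanishes on $\mathcal Z^*$. It is Lipschitz in $z$, with a constant independent of $\mathsf T$ and $\eta$. The inequality holds at arbitrarily large times, which proves (iii). ∎

### E. Proof of Corollary 1

For the throughputs of Theorem 1, each listed property holds exactly when $\mathsf T$ does not halt. For the last property, this uses the fact that fixed points accumulate only on $\mathcal Z^*$ as $\eta\to0$. The set of non-halting machines is not recursively enumerable, which proves (i).

For (ii), suppose that $\ell$ exists. We may assume $\ell<1$. The proof above gives global stability at every $\eta$ for which case 3 of Lemma 3 holds. If $\mathsf T$ halts, global stability fails at some $\eta>\ell(v)$, and therefore
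$$\phi_1\big(6\log(1/\ell(v))\big)>1/200.$$
If $\mathsf T$ does not halt, this value is at most $1/400$. It can be computed to any precision by numerical integration, since the field is explicit and has a known Lipschitz constant. This would decide the halting problem. ∎

## Appendix II. Proof of Theorem 2

Keep (4), and replace (5) by
$$\sigma=1-\hat b_2,\qquad F_{b_1}=g|\hat a|_2^2,\qquad F_{b_2}=\hat b_2+\tfrac14+\Lambda(b_1),\qquad\Lambda(b_1)=\Big(\frac{1+\hat b_1}2\Big)^{100}.$$
Now $b_1$ records the energy supplied to the clock, and $b_2$ is a switch that can cut off the supply. Let $\eta$ be small, and consider the standard $\varepsilon$-solution given by the trajectory from $z^0$.

*Suppose that $\mathsf T$ does not halt.* We claim that $g\le\eta/2$ at all times. By (3), this is clear if $E\le\eta$ or $H\le h_0$.

At any other time $t$, we have $H(t)<\frac12\log(1/\eta)$, and $H>h_0$ on $[0,t]$. The initial level is of order $1/\eta$, and $H$ changes by at most one percent per turn. So $t$ belongs to a turn that follows a complete turn. Both turns are prepared by (B). Their levels $h$ are at most $H(t)/0.98$, so $\eta\le e^{-3h/2}$. By (A), $g(t)\le0$, which proves the claim.

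It follows that $b_1'\le\eta(2-b_1)$. Hence $b_1\le2$ and $\Lambda(b_1)\le1/4$ at all times. Whenever $b_2\le-1$, we then have $b_2'\le-1/4-\eta b_2$. Since $b_2(0)=-\rho/\eta$, eventually $b_2\le-1/(5\eta)$. Case 3 of Lemma 3 applies.

*Suppose that $\mathsf T$ halts.* Assume that $b_2\le0$ forever. Then $\sigma\ge1$, and Lemma 4 gives $H\ge h_1/2$. By (7),
$$(b_1-H)'\ge-\eta(b_1-H)-3\eta,$$
so eventually $b_1\ge h_1/2-4$. For $h_1$ large, this implies $\Lambda(b_1)\ge7/8$ and hence $b_2'\ge1/10$, a contradiction.

So $b_2$ becomes positive. For $b_2\ge0$ we have $b_2'\ge1/4-\mu-\eta b_2$, and thus eventually $b_2\ge1/(5\eta)$. From then on $\sigma\le\mu$ and $g\le0$. Case 1 of Lemma 3 applies.

*Convergence.* In both cases, $\limsup H\le2\varepsilon/\eta$ and $\limsup\|(a,m)\|\le\varepsilon^{1/4}$. Since $|g|\,|\hat a|_2^2\le1-E\le2H$, we get $\limsup|b_1|\le5\varepsilon/\eta^2$.

Put $c_0=1/4+2^{-100}$. For small $\eta$, the function
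$$u\mapsto\tanh u+c_0-\eta u$$
has derivative at most $-\eta/2$ on each half-line $\pm u\ge1/(5\eta)$. It has one zero $u_\pm$ on each of them, and $\eta u_\pm\to c_0\pm1$ as $\eta\to0$. Since $\Lambda$ is $50$-Lipschitz,
$$\limsup|b_2-u_\pm|\le502\,\varepsilon/\eta^3,$$
with the sign $+$ exactly when $\mathsf T$ halts.

Let $y^*$ have $a=0$, $m=0$ and $b=(0,u_\pm)$. By (6), $\limsup\|y-y^*\|\le\varepsilon^{1/4}$. The Jacobian of $F(\hat y)$ at $y^*$ is block triangular. Its eigenvalues are $g(y^*)\pm\mathrm i$ with $g(y^*)<0$, together with $-1/4$, $0$ and $1-\tanh^2u_\pm\le\eta/2$. By Proposition 1(iii), the trajectory converges to an exponentially stable fixed point $z_\eta$.

Finally, take $e=(s,1)$, where all entries of $s$ equal $-1$. By (16),
$$\lim_{\eta\to0}f_e(z_\eta)=f^*+D(c_0\pm1)=:\gamma_\pm .$$
These two numbers are distinct and do not depend on $\mathsf T$. ∎
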